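# The Sample Complexity of Function Learning by Wavelet Neural Networks

Claude

*Autonomous unpublished manuscript*

*Abstract*— **This paper determines how many independent, uniformly distributed samples a wavelet network with $m$ hidden nodes needs in order to learn every $L^2$ function nearly as well as the best network of that size. For every orthonormal scaling function with stretched-exponential decay, the number lies between $\kappa$ and $(1+\varepsilon)\kappa+O(m)$, where the deterministic exponent $\kappa$ measures how strongly a network function can concentrate. The lower bound holds for all learning procedures, and the upper bound loses no logarithm. Least squares with weight decay attains the same order. For Daubechies scaling functions with $r$ vanishing moments in $d$ dimensions, the classical $O(1/N)$ consistency rate improves to $\exp(-(1-\varepsilon)(2r-1)^dN/m)$, and the constant $(2r-1)^d$ is optimal. Lemarié–Meyer and Gaussian radial basis function (RBF) networks are also treated.**

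## I. Introduction

Learning a function from its values at randomly placed points is a basic task in signal processing, control, and statistics. A network used for this task makes two errors. One is the distance from the function to the best network of the chosen size. The other is the distance from that network to the one produced by training. We ask how many samples keep the second error at the level of the first.

Zhang, Walter, Miao, and Lee [1] studied networks whose $m$ hidden nodes are shifts of an orthonormal scaling function at one scale. Their Theorem 2 bounds the first error on Sobolev spaces. Their Theorem 3 states that, if the network can represent the function, the weights learned from $N$ independent uniform samples converge in mean square at the rate $O(1/N)$. The scale is fixed there, so the theorem does not say how $N$ must grow with $m$.

Later bounds allow $m$ to grow, at the price of a logarithm [2]. For localized bases, Cohen, Davenport, and Leviatan [3] show that truncated least squares is nearly best, up to an additive remainder, when $N\gtrsim m\log N$. Repeated Monte Carlo correction of the residual, as in Krieg [4], gives a relative remainder $\eta$ with $O(m\log(1/\eta))$ samples. Dolbeault and Cohen [5] and Dolbeault and Chkifa [6] need only $O(m)$ samples, but their points are designed and dependent; see the survey [7]. Mourtada [8] treats independent points with $N=O(m)$ under a small-ball condition, which localized bases do not satisfy uniformly in $m$. For band-limited models, the error at a fixed ratio $N/m$ is studied in [9], and divergence of the expected risk in [10].

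The present results differ from these in three respects. First, they give matching upper and lower bounds for each scaling function, scale, and remainder $\eta\ge0$. Secondly, they identify the leading constant whenever the required ratio $N/m$ is large. Thirdly, they hold for all $L^2$ functions, bounded or not.

Sections II and III describe the scaling functions and the training rules. Section IV states the theorems, Section V gives examples, and Section VI is a summary. The proofs are in the Appendices.

## II. Wavelets

### A. Scaling Functions

Let $\varphi$ be a real function on $\mathbf R^d$ with orthonormal integer shifts. We assume that, for some $\gamma_0>0$,

$$|\varphi(x)|\le C\exp(-|x|^{\gamma_0}).\tag{1}$$

This covers tensor products of the Haar, Daubechies, and Battle–Lemarié functions [11], and of Lemarié–Meyer functions with a Gevrey-class Fourier transform [12]. The two theorems use neither smoothness nor the dilation equation.

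### B. Periodization

At an integer scale $n$, which is $2^M$ in [1], we stretch the unit cube by the factor $n$ and identify opposite faces. This gives $\mathbf T=(\mathbf R/n\mathbf Z)^d$, with uniform probability measure $\mu$ and maximum-norm distance $|x-y|$. The nodes form the lattice $\Gamma=(\mathbf Z/n\mathbf Z)^d$, of size $m=n^d$. The functions

$$\phi_k(x)=\sum_{j\in\mathbf Z^d}\varphi(x-k+nj),\qquad k\in\Gamma,$$

are orthonormal for $dx=m\,d\mu$. For a fixed $0<\gamma<\min(1,\gamma_0)$,

$$|\phi_k(x)|\le C\exp(-4|x-k|^\gamma).\tag{2}$$

Constants $C$ may change from line to line. They depend on $\varphi$, $d$, and fixed parameters such as $\varepsilon$, but never on $n$, $N$, $\eta$, the noise level, or the function being learned.

## III. Wavelet Networks

### A. The Learning Problem

The network with weights $c\in\mathbf R^\Gamma$ computes $g_c=\sum_kc_k\phi_k$. Let $V$ be the space of these functions and $P$ the orthogonal projection onto it. Put $a(x)=(\phi_k(x))_k$ and $\|f\|^2=\int f^2d\mu$, so that $\|g_c\|^2=\|c\|_2^2/m$.

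The training data are $y_i=f(x_i)+\xi_i$, $1\le i\le N$, where $f\in L^2$ and the $x_i$ are independent with law $\mu$. The errors $\xi_i$ are independent of each other and of the inputs, with mean zero and variance $\sigma^2\ge0$.

### B. Training Rules

The first rule is least squares with weight decay $\eta\ge0$:

$$\hat c=\arg\min_c\ \sum_i(y_i-g_c(x_i))^2+\eta\|c\|_2^2.\tag{3}$$

For $\eta=0$ this is rule (14a) of [1].

The second is a *two-stage rule*. On most of the data it minimizes

$$\sum_iW(x_i)(y_i-g_c(x_i))^2+\sum_lU_lc_l^2.\tag{4}$$

The nonnegative factors $W$ and $U$ are defined in Appendix B. They are computed from the inputs alone and are large in poorly sampled regions. The rule then applies the correction

$$c\ \leftarrow\ c+\frac m{N'}\sum_i(y_i-g_c(x_i))\,a(x_i)\tag{5}$$

twice, each time on a fresh batch of $N'$ samples. This is rule (16) of [1] applied to the residual, as in [4]. Both rules are linear in the outputs.

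## IV. Properties of the Wavelet Network

### A. Sample Complexity

For $0\le\eta\le1/2$, let $N^*(\eta)$ be the least $N$ for which some learning procedure, given exact data, satisfies

$$\mathbb E\|f-\hat f\|^2\le2\|f-Pf\|^2+\eta\|f\|^2\qquad\text{for all }f\in L^2.\tag{6}$$

The procedure may be nonlinear or randomized, and $\hat f$ need not lie in $V$.

All inputs fall in a given set $A$ with probability $\mu(A)^N$. On that event, a function with little energy in $A$ is almost invisible. Accordingly, let $\kappa(\eta)$ be the least $\kappa\ge0$ such that

$$\mu(A)^\kappa\le3\int_Ag^2d\mu+\eta\tag{7}$$

for all sets $A$ of positive measure and all $g\in V$ with $\|g\|=1$. Put $\kappa(\eta)=\infty$ if there is no such number. This is an inequality of Remez type, which involves one function at a time and no random sample.

*Theorem 1:* For every $\varepsilon>0$ there is a constant $C$ such that, for all $n\ge1$ and $0\le\eta\le1/2$,

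$$\max\{\kappa(\eta),m/2\}\le N^*(\eta)\le(1+\varepsilon)\kappa(\eta)+Cm.\tag{8}$$

More precisely, if $N\ge(1+\varepsilon)\kappa(\eta)+Cm$, then the two-stage rule satisfies, for all $f\in L^2$,

$$\mathbb E\|f-\hat f\|^2\le\Big(1+\frac{Cm}N\Big)\|f-Pf\|^2+C\sigma^2\frac mN+\eta\|f\|^2.\tag{9}$$

Thus $N^*$ always has the order of $\kappa+m$, and $N^*/\kappa\to1$ as $\kappa/m\to\infty$. The proof, in Appendices A and B, uses only orthonormality and (2). It therefore also applies to boundary-adapted scaling functions on the cube.

### B. Least Squares

The simpler rule (3) needs the same order of samples.

*Theorem 2:* There is a constant $C$ such that, if $N\ge C(\kappa(\eta)+m)$, then rule (3) satisfies, for all $f\in L^2$,

$$\mathbb E\|f-\hat f\|^2\le\Big(1+\frac{Cm}N\Big)\Big(\|f-Pf\|^2+\sigma^2\frac mN\Big)+\eta\|f\|^2.\tag{10}$$

The proof is in Appendix C. The output is not truncated, and the expectation includes every sample. Taking $\eta=0$, we see that ordinary least squares achieves (6) with $O(m)$ samples if and only if some procedure does, and that this happens if and only if $\kappa(0)=O(m)$.

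## V. Examples

The proofs for this section are in Appendix D.

### A. Daubechies and Spline Networks

Let $\varphi$ be the tensor product of the Daubechies function with $r$ vanishing moments, or of the Battle–Lemarié spline of order $r$. Put $\ell=2r-1$ in the first case and $\ell=r$ in the second.

*Corollary 1:* For $n>\ell$, $\varepsilon>0$, and $0<\eta\le1/2$,

$$\Big(\frac m{\ell^d}-1\Big)\log\frac1\eta\le N^*(\eta)\le(1+\varepsilon)\frac m{\ell^d}\log\frac1\eta+Cm.$$

In the setting of [1, Theorem 3], where $f\in V$ and the data are exact, this gives

$$\mathbb E\|f-\hat f\|^2\le C\exp\big(-(1-\varepsilon)\ell^dN/m\big)\|f\|^2$$

uniformly in the scale. The constant $\ell^d$ cannot be increased. By comparison, the exponent in the tail bound of [3, Theorem 1] is less than $N/m$ for every basis.

### B. Lemarié–Meyer and RBF Networks

A Gaussian RBF network with fixed width and centers in $\Gamma$ also fits Section II. Orthonormalizing the shifts of a Gaussian gives an exponentially decaying $\varphi$ with the same space $V$.

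*Corollary 2:* If $\varphi$ is band-limited and satisfies (1), then $N^*(0)\asymp m$ in every dimension. The same holds for Gaussian networks when $d\ge2$. For Gaussian networks with $d=1$,

$$N^*(\eta)\asymp m\min\{m,\sqrt{\log(1/\eta)}\}.$$

For Lemarié–Meyer networks and $f$ in the periodic Sobolev space $H^s$ of the unit cube, $\|f-Pf\|=O(n^{-s})$. With exact data, the network trained by ordinary least squares therefore attains the $L^2$ approximation rate of [1, Theorem 2], for every $s>0$, from a bounded number of samples per node.

## VI. Summary

The sample complexity of a wavelet network is $\kappa(\eta)$, up to a factor $1+\varepsilon$ and an additive term $O(m)$. In this sense, sets missed by the sample are the only obstacle to learning. We have not determined the best constant in the additive term, and ours depends on $d$. It would also be of interest to know whether (8) holds without the localization (2).

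## Appendix A

In this appendix we prove a local sampling inequality. The proof is an induction on scales, in the spirit of Fröhlich and Spencer [13]. Each step adds a few fresh samples, as in the sprinkling method of percolation theory [14].

Write $\kappa=\kappa(\eta)<\infty$, $K=\max(\kappa,m)$, and $T=\log(1/\eta)\le\infty$. For $t\ge1$ put

$$R_t=t^{3/\gamma},\qquad w_t(z)=\exp(-|z|^\gamma/t^3).$$

Then $w_t(z)w_t(z')\le w_t(z+z')$ and $\sum_lw_t(l-k)\le C_0R_t^d$.

Call a node $k$ a *$t$-peak* of $c$ if $|c_l|w_t(l-k)\le|c_k|$ for all $l$. To *climb from $j$ at level $t$* means to choose $l$ maximizing $|c_l|w_t(l-j)$. By the first property of $w_t$,

$$l\text{ is a }t\text{-peak of }c,\qquad|c_j|\le|c_l|w_t(l-j).\tag{A1}$$

A node $k$ is *$t$-good* for a sample $X$ if every $c$ with a $t$-peak at $k$ satisfies

$$c_k^2\le e^t\sum_{x\in X,\ |x-k|\le3R_t}g_c(x)^2.\tag{A2}$$

Otherwise it is *$t$-bad*. Goodness can be tested by a convex quadratic program, and adding points preserves it. Let $p(N,t)$ be the maximum over $k$ of the probability that $k$ is $t$-bad for $N$ independent uniform points.

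*Proposition 1:* For $\alpha,\varepsilon>0$ there are $C$ and $t_1$ such that $p(N,t)\le e^{-\alpha t}$ whenever $N\ge(\alpha+\varepsilon)\kappa+Cm$ and $t_1\le t\le T$.

We need three lemmas.

*Lemma 1:* Let $Z$ be a bounded function of finite samples with $Z(X)-1\le Z(X\cup\{x\})\le Z(X)$. Let $X$ consist of $N$ independent points. For $\theta>0$, let $X'$ keep each point independently with probability $q=(1-e^{-\theta})/\theta$. Then $\mathbb Ee^{\theta Z(X)}\le e^{\theta\mathbb EZ(X')}$.

*Proof:* Let $Z_j$ be the conditional mean of $Z$, given $x_1,\dots,x_j$, when these points are kept and the later ones are thinned. Let $Y$ be the same mean with $x_j$ deleted. Then $D=Y-Z_j\in[0,1]$ and $Z_{j-1}=Y-q\mathbb E_jD$, where $\mathbb E_j$ integrates over $x_j$. By convexity,

$$\mathbb E_je^{\theta Z_j}\le e^{\theta Y}(1-\theta q\,\mathbb E_jD)\le e^{\theta Z_{j-1}}.$$

Iterating from $j=N$ down to $j=1$ proves the claim. ∎

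In the next two lemmas, $t\le T$ is sufficiently large, and

$$R=R_t,\qquad\zeta=e^{\sqrt t-t/2},\qquad\pi_t=1-\exp\big(-(t-3\sqrt t)/K\big).$$

*Lemma 2:* Fix a constant $C_1$. If $\|v\|_\infty\le3$ and $v_k\ge1/2$, then the set

$$F=\{x:|x-k|\le R/2,\ |g_v(x)|>C_1\zeta\}$$

has $\mu(F)\ge\pi_t$.

*Proof:* If $F$ has volume greater than $t$, then $\mu(F)>t/m\ge\pi_t$. So assume its volume is at most $t$.

Let $C_2\ge3$ be a large constant. Call $l$ a *summit* if it is a $1$-peak of $v$, $|v_l|>C_2\zeta$, and $|l-k|\le R/3$. At a summit, (2) gives $|g_v(x)|\le C|v_l|e^{|x-l|^\gamma}$. Since $v_l=\int g_v\phi_l\,dx$,

$$|v_l|\le CC_1\zeta+C|v_l|\int_{F\cup\{|x-k|>R/2\}}e^{-3|x-l|^\gamma}dx.$$

For large $C_2$ and $t$, this forces $\int_Fe^{-3|x-l|^\gamma}dx\ge1/C$. Summing over $l$ shows that there are at most $Ct$ summits.

Put $D=t^{1/\gamma}$. Suppose that $|j-k|\le R/4$ and $|v_j|>C_2\zeta$. Climbing from $j$ at level 1 gives a node $l$ with $3w_1(l-j)>3e^{-t}$. Hence $|l-j|<D$, and $l$ is a summit.

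Since $tD=o(R)$, some $b\in[0,R/5]$ differs by more than $2D$ from $|l-k|$ for every summit $l$. Consequently,

$$|v_j|\le C_2\zeta\quad\text{whenever}\quad\big||j-k|-b\big|\le D.$$

Let $g=\sum_{|l-k|\le b}v_l\phi_l$, so that $\int g^2dx\ge1/4$. Suppose exactly one of $l$ and $x$ is within distance $b$ of $k$. Then either $|v_l|\le C_2\zeta$ or $|x-l|>D$, and in both cases

$$|v_l\phi_l(x)|\le C\zeta e^{-|x-l|^\gamma}.$$

It follows that $|g-g_v|\le C\zeta$ on $\{|x-k|\le b\}$, and that $|g(x)|\le C\zeta\sum_{|l-k|\le b}e^{-|x-l|^\gamma}$ elsewhere. Therefore $\int_{F^c}g^2dx\le CR^d\zeta^2$. Since $\eta\le e^{-t}$, (7) gives

$$(1-\mu(F))^K\le CR^d\zeta^2+e^{-t}\le e^{3\sqrt t-t}.\qquad∎$$

We use the following theorem of Campi and Garatti [15]. Minimize a linear function over $\mathcal C\cap\mathcal C_{x_1}\cap\dots\cap\mathcal C_{x_N}$, where the sets are closed and convex in $\mathbf R^h$ and the $x_i$ are independent with law $\mu$. Assume that every such finite problem has a unique solution and a feasible set with nonempty interior. Then the solution $v^*$ satisfies

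$$\Pr\big(\mu\{x:v^*\notin\mathcal C_x\}>\pi\big)\le\Pr\big(\mathrm{Bin}(N,\pi)\le h-1\big).\tag{A3}$$

*Lemma 3:* Let $1\le u\le\sqrt t$ and $k\in\Gamma$. There is a function $Z$ as in Lemma 1 with the following properties.

(i) $Z(X)$ is at most the number of $u$-bad nodes within distance $2R$ of $k$.

(ii) If $X$ is fixed and $N_2$ independent uniform points are added, then $k$ is $t$-bad with probability at most $\Pr(\mathrm{Bin}(N_2,\pi_t)\le Z(X))$.

*Proof:* Let $\Lambda=\{l:|l-k|\le R\}$, and define the positive definite form

$$Q_X(c)=|\Lambda|\Big(e^u\sum_{x\in X,\,|x-k|\le3R}g_c(x)^2+e^{-2t}\sum_lc_l^2w_t(l-k)^4\Big).$$

Let $Z(X)$ be the number of eigenvalues greater than 1 of the form $\sum_{j\in\Lambda}c_j^2$ relative to $Q_X$. A new point adds to $Q_X$ a nonnegative form of rank at most one. By interlacing, $Z$ is as in Lemma 1.

To prove (i), let $c$ vanish at the $u$-bad nodes within distance $2R$ of $k$. Climb from $j\in\Lambda$ at level $u$, arriving at $l$.

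- If $|l-k|\le2R$, then either $c_l=0$ or (A2) applies at $l$. The points in (A2) lie within $2R+3R_u\le3R$ of $k$.
- If $|l-k|>2R$, then $|l-j|\ge|l-k|/2$. Since $u^3\le t^{3/2}$, we get $w_u(l-j)\le e^{-t}w_t(l-k)^2$.

In either case (A1) gives $c_j^2\le Q_X(c)/|\Lambda|$. Summing over $j$ and using the min–max principle proves (i).

For (ii), take the span of the $Z(X)$ leading eigenvectors and set all coordinates outside $\Lambda$ to zero. The resulting space $\mathcal W$ depends only on $X$ and has dimension at most $Z(X)$. For every $c$ there is a $v\in\mathcal W$ with $\|c\mathbf 1_\Lambda-v\|_2^2\le Q_X(c)$.

Suppose $k$ is $t$-bad for the enlarged sample, and take a vector $c$ violating (A2), with $c_k=1$. Then

$$Q_X(c)\le CR^d(e^{u-t}+R^de^{-2t})\le\zeta^2.$$

The corresponding $v$ has $v_k\ge1-\zeta$ and $\|v\|_\infty\le e+\zeta\le3$. For $|x-k|\le R/2$, (2) and the peak condition give

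$$\sum_{l\notin\Lambda}|c_l\phi_l(x)|\le Ce^{-R^\gamma/2}\le\zeta.$$

Hence, for a constant $C_1$,

$$|g_v(x)|\le C_1\zeta\quad\text{at every new point with }|x-k|\le R/2.\tag{A4}$$

Now let $v^*$ maximize $v_k-\|v\|_2^2/(36|\Lambda|)$ over all $v\in\mathcal W$ that satisfy $\|v\|_\infty\le3$ and (A4). The objective is strictly concave, and the constraints hold in a neighborhood of 0 in $\mathcal W$. After adding one variable for the value of the objective, (A3) applies with $h\le Z(X)+1$.

The quadratic term is at most $1/4$. So if $k$ is $t$-bad, then $v_k^*\ge1/2$. By Lemma 2, $v^*$ then violates a set of constraints of measure at least $\pi_t$. Letting $\pi\uparrow\pi_t$ in (A3) proves (ii). ∎

*Proof of Proposition 1:* Apply Lemma 3 to a sample of $N_1$ points. Markov's inequality and Lemma 1 give, for any $N_0$,

$$p(N_1+N_2,t)\le e^{\theta z}\big(1-\pi_t(1-e^{-\theta})\big)^{N_2},\tag{A5}$$

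where

$$z=\min\{m,(5R_t)^d\}\,\big[p(N_0,u)+\Pr(\mathrm{Bin}(N_1,q)<N_0)\big].$$

Since $Z\le m$, we also have, for $N_2\ge m$,

$$p(N_1+N_2,t)\le2^{N_2}(1-\pi_t)^{N_2-m}.\tag{A6}$$

Put $\nu=6d/\gamma+1$, and let $\delta>0$ be a constant to be fixed in Step 3. We choose $t_0$ large in terms of $\delta$, then $C_3\ge1$ large in terms of $t_0$, and set $S=\lceil\delta K+C_3m\rceil$.

*Step 1: $p(S,t)\le t^{-\nu}$ for $t_0\le t\le t_0^2$.* Let

$$B_l=\frac mS\sum_{|x_i-k|\le3R_t}\phi_k(x_i)\phi_l(x_i).$$

Orthonormality, (2), and a variance estimate give

$$\mathbb E\sum_l|B_l-\delta_{kl}|e^{|l-k|^\gamma}\le C\big(\sqrt{m/S}+e^{-t^3}\big).$$

So the sum is at most $1/2$ with probability at least $1-t^{-\nu}$. On that event, let $c$ have a $t$-peak at $k$, with $c_k=1$. By Cauchy–Schwarz,

$$\frac14\le\Big(\sum_lB_lc_l\Big)^2\le B_k\,\frac mS\sum_{|x_i-k|\le3R_t}g_c(x_i)^2.$$

As $B_k\le3/2$, (A2) follows.

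*Step 2: $p(2S,t)\le t^{-\nu}$ for $t_0^2<t\le\min(T,K)$.* Suppose that $p(N_0,u)\le u^{-\nu}$, where $u=\sqrt t$ and $N_0\ge S$. Take

$$\theta=t^{-1/4},\qquad N_1=\lceil(1+2\theta)N_0\rceil,\qquad N_2=\lceil\theta N_0\rceil.$$

Then $qN_1\ge(1+\theta)N_0$ and $N_0\ge\delta t$. Chernoff's bound gives $\Pr(\mathrm{Bin}(N_1,q)<N_0)\le e^{-\delta\sqrt t/4}$, and so $z\le1$. Since $\pi_t\ge t/(4K)$, (A5) yields

$$p(N_1+N_2,t)\le e^{1-\delta\sqrt t/8}\le t^{-\nu}.$$

Moreover, $N_1+N_2\le(1+4t^{-1/4})N_0$.

Every $t$ in the stated range is reached from $[t_0,t_0^2]$ by repeated squaring. For large $t_0$, the product of the factors $1+4t^{-1/4}$ along the way is at most 2.

*Step 3: the sharp exponent.* Choose $\tau\in(0,1/2)$ with $(\alpha+\varepsilon/4)/(1-\tau)\le\alpha+\varepsilon/2$. Fix $\theta$ with $e^{1/\tau-\theta}\le\tau$, let $q$ be as in Lemma 1, and put $\delta=\varepsilon q/8$. Take

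$$N_1=\lceil4S/q\rceil,\qquad N_2=\Big\lceil\frac{(\alpha+\varepsilon/4)K+m}{1-\tau}\Big\rceil.$$

Then $N_1+N_2\le(\alpha+\varepsilon)\kappa+Cm$.

For $t_0^2\le t\le T$, let $u=\min\{\sqrt t,\max(K,t_0^2)\}$ and $N_0=2S$. Steps 1 and 2 and Chernoff's bound give

$$z\le\min\{m,(5R_t)^d\}u^{-\nu}+me^{-S/2}\le2.$$

Write $1-\pi_t=e^{-y}$. If $y\le1/\tau$, then

$$1-\pi_t(1-e^{-\theta})=e^{-y}\big(1+(e^y-1)e^{-\theta}\big)\le e^{-(1-\tau)y},$$

and we use (A5). If $y>1/\tau$, then $2\le e^{\tau y}$, and we use (A6). In both cases,

$$p(N_1+N_2,t)\le e^{2\theta}e^{-y((1-\tau)N_2-m)}\le e^{2\theta}e^{-(\alpha+\varepsilon/4)(t-3\sqrt t)}.$$

This is at most $e^{-\alpha t}$ for large $t$. ∎

## Appendix B

In this appendix we prove Theorem 1. From now on, $\rho=N/m$, $Pf=g_{c^0}$, and $h=f-Pf$.

*Lower bounds.* Suppose (6) holds. Let $g\in V$ with $\|g\|=1$, and put $\lambda=\int_Ag^2d\mu$. The functions $f=\pm g\mathbf 1_{A^c}$ satisfy $\|f-Pf\|^2\le\lambda$. With probability at least $\mu(A)^N$ they produce the same data, and then the average of the two squared errors is at least $1-\lambda$. Hence

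$$\mu(A)^N(1-\lambda)\le2\lambda+\eta.$$

This implies (7) with exponent $N$, so $N\ge\kappa$.

Next let $f=g_c$ with $c$ standard Gaussian. The data leave at least $m-N$ independent Gaussian directions undetermined. Averaging (6) gives $1-N/m\le\eta$, so $N\ge m/2$.

*Upper bound.* Assume $\varepsilon\le1$. Reserve two batches of $N'=\lfloor\varepsilon N/8\rfloor$ samples, and let $X$ be the remaining inputs. If the constant in the theorem is large, Proposition 1 applies with $\alpha=1+\varepsilon/4$, even after one point is removed from $X$. We construct $W$ and $U$ such that, almost surely,

$$\|c\|_2^2\le\sum_{x_i\in X}W(x_i)g_c(x_i)^2+\sum_lU_lc_l^2\qquad\text{for all }c,\tag{B1}$$

and such that

$$\mathbb E[W(x_i)\mid x_i]\le C,\qquad\mathbb EU_l\le C\eta.\tag{B2}$$

Take $t_1$ to be an integer. If $T<t_1$, then $W=0$ and $U_l=1$ suffice. Otherwise let $T'=\lfloor T\rfloor$, regard every node as $(t_1-1)$-bad, and put

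$$W(x)=C_0\sum_{t=t_1}^{T'}R_t^de^t\sum_{j\ (t-1)\text{-bad}}\ \sum_{|l-x|\le3R_t}w_t(l-j),$$

$$U_l=C_0R_{T'}^d\,\mathbf 1\{l\text{ is }T'\text{-bad}\}.$$

If $\eta=0$, put $T'=\infty$ and $U=0$. In that case, by the Borel–Cantelli lemma, almost surely all nodes are $t$-good for large $t$.

Fix $c$ and a node $k$. Starting at $k$, climb successively at levels $t_1,t_1+1,\dots$. Stop when the step at level $t$, say from $j$ to $l$, arrives at a $t$-good node. Then $j$ is $(t-1)$-bad. Since $w_t\le1$ increases with $t$, (A1) and (A2) give

$$c_k^2\le w_t(j-k)\,w_t(l-j)\,e^t\sum_{|x_i-l|\le3R_t}g_c(x_i)^2.$$

If the climb has not stopped by level $T'$, then $c_k^2\le w_{T'}(l-k)c_l^2$ for a $T'$-bad node $l$. Summing over all these possibilities, and then over $k$, proves (B1).

Removing $x_i$ can only create bad nodes. Hence Proposition 1 gives

$$\mathbb E[W(x_i)\mid x_i]\le C\sum_tR_t^{3d}e^te^{-\alpha(t-1)}\le C.$$

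Likewise, for $\eta>0$ we have $\mathbb EU_l\le CR_{T'}^de^{-\alpha T'}\le C\eta$. This proves (B2).

Let $\tilde c$ minimize (4). This minimization is an orthogonal projection for the weighted sum of squares. Therefore (B1) gives

$$\|\tilde c-c^0\|_2^2\le\sum_iW(x_i)(h(x_i)+\xi_i)^2+\sum_lU_l(c^0_l)^2.$$

Let $e_j$ be the value of $\mathbb E\|g_c-Pf\|^2$ after $j$ corrections, and put $D=\|h\|^2+\sigma^2$. By (B2), $e_0\le C\rho D+C\eta\|f\|^2$.

Given the current weights, the result of (5) has mean $c^0$. Since $\|a(x)\|_2\le C$, its variance gives $e_{j+1}\le C\rho^{-1}(e_j+D)$. Thus

$$e_2\le C\rho^{-1}D+C\rho^{-2}\eta\|f\|^2.$$

As $\mathbb E\|f-\hat f\|^2=\|h\|^2+e_2$, both (9) and the upper bound in (8) follow once $\rho$ exceeds a constant. ∎

## Appendix C

In this appendix we prove Theorem 2. Put

$$H=\sum_ia(x_i)a(x_i)^{\mathsf T},\qquad G=(H+\eta I)/\rho,\qquad\Delta=G-I.$$

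For a random matrix $M$, let $\|M\|_{(p)}=(m^{-1}\mathbb E\operatorname{tr}|M|^p)^{1/p}$. These norms satisfy Hölder's inequality. For each fixed $p\ge2$, Rosenthal's inequality and (2) give

$$\|\Delta_{kl}\|_{L^p}\le C\rho^{-1/2}e^{-|k-l|^\gamma}.\tag{C1}$$

Splitting $\Delta$ into the diagonals $k-l=\text{const}$ shows that $\|\Delta\|_{(p)}\le C\rho^{-1/2}$.

*Step 1: inverse moments.* Let $J=2d+2$ and $p=8(2J+1)$. Apply Proposition 1 with $\alpha=4p+1$. If $c$ vanishes at all $t$-bad nodes, then climbing from each node at level $t$ gives, for large $t$,

$$\|c\|_2^2\le CR_t^{2d}e^t\,c^{\mathsf T}Hc\le e^{2t}c^{\mathsf T}Hc.$$

So for large $t\le T$, the expected number of eigenvalues of $H+\eta I$ below $e^{-2t}$ is at most $me^{-\alpha t}$. For $t>T$ there are none. Hence $G$ is almost surely invertible and $\|G^{-1}\|_{(2p)}\le C\rho$.

The identity $G^{-1}=I-\Delta+\Delta^2G^{-1}$, used twice, now gives

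$$\|G^{-1}\|_{(p)}\le C,\qquad m^{-1}\mathbb E\operatorname{tr}G^{-1}\le1+C/\rho.\tag{C2}$$

*Step 2: decay of the inverse.* We use commutators, as in the theory of localized matrices [16]. Fix a coordinate $j$, let $\Omega=\operatorname{diag}(e^{2\pi ik_j/n})$, and put $\partial M=n(\Omega M-M\Omega)$. This operation multiplies the $(k,l)$ entry by a number whose modulus is comparable to the periodic distance $|k_j-l_j|$.

It obeys the product rule, and $\partial G^{-1}=-G^{-1}(\partial G)G^{-1}$. So $\partial^JG^{-1}$ is a sum of boundedly many products. Each has at most $2J+1$ factors, equal to $G^{-1}$ or to some $\partial^i\Delta$. By (C1) and (C2), $\|\partial^JG^{-1}\|_{(8)}\le C$.

For any matrix, $\sum_{k,l}|M_{kl}|^8\le\operatorname{tr}|M|^8$. Also, the law of $(G^{-1})_{kl}$ depends only on $k-l$. With the notation

$$[M]_s=\max_{k,l}\,(1+|k-l|)^J\|M_{kl}\|_{L^s},$$

we conclude that $[G^{-1}]_8\le C$. Since $[MM']_4\le C[M]_8[M']_8$, the matrix $M=G^{-1}-I=-G^{-1}\Delta$ satisfies

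$$[M]_4\le C\rho^{-1/2}.\tag{C3}$$

This bound also holds conditionally on $x_i=x$, uniformly in $x$. Indeed, the preceding estimates apply to the matrix $G'$ obtained by omitting that point. By the Sherman–Morrison formula, $G'^{-1}-G^{-1}$ is a number in $[0,1]$ times $\rho^{-1}G'^{-1}a(x)a(x)^{\mathsf T}G'^{-1}$. Its $[\cdot]_4$ norm is therefore at most $C/\rho$.

*Step 3: the error.* Let $b=\rho^{-1}\sum_ih(x_i)a(x_i)$. Then

$$\hat c-c^0=b+Mb-\frac\eta\rho G^{-1}c^0+\frac1\rho G^{-1}\sum_i\xi_ia(x_i).$$

Because $h\perp V$, the vector $b$ is centered, and $\mathbb E\|b\|_2^2\le Cm\|h\|^2/\rho$.

For the second term, put

$$\omega(z)=(1+|z|)^{-d-1},\quad Y_k=\sum_l\frac{|M_{kl}|}{\omega(k-l)},\quad S_k=\frac1\rho\sum_i\omega(x_i-k).$$

By (2) and Cauchy–Schwarz,

$$(Mb)_k^2\le CY_k^2S_k\,\rho^{-1}\sum_i\omega(x_i-k)h(x_i)^2.$$

Given $x_i$, we have $\|Y_k\|_{L^4}\le C\rho^{-1/2}$ by (C3), and $\|S_k\|_{L^2}\le C$. Summing over $k$ gives $\mathbb E\|Mb\|_2^2\le Cm\|h\|^2/\rho$.

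By Step 2 and Young's convolution inequality, the third term has mean square at most $Cm\eta^2\rho^{-2}\|f\|^2$.

The last term is uncorrelated with the others. Its mean square is at most $\sigma^2\rho^{-1}\mathbb E\operatorname{tr}G^{-1}$. Dividing by $m$, using (C2), and adding $\|h\|^2$ proves (10). ∎

## Appendix D

In this appendix we prove the corollaries by estimating $\kappa$. Let $g\in V$ with $\|g\|=1$, put $\lambda=\int_Ag^2d\mu$, and let $v$ be the volume of $A^c$. Then $\mu(A)^\kappa\le e^{-v\kappa/m}$.

Inequality (7) is trivial unless $\lambda<1/3$, which we assume. Since $\|g\|_\infty^2\le Cm$, this gives

$$v\ge1/C,\qquad\|g\|_\infty^2\ge2m/(3v).\tag{D1}$$

*Proof of Corollary 1:* Let $\psi$ be the univariate Daubechies function or B-spline, supported on $[0,\ell]$. Take $g$ to be its tensor product and $A$ the complement of its support. Then (7) requires $(1-\ell^d/m)^\kappa\le\eta$, which gives the lower bound.

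For the upper bound, let $\Psi(x)=(\psi(x+j))_{0\le j<\ell}$ on $[0,1]$. We claim that the law of $\Psi$ gives measure zero to every proper subspace. For splines this holds because the components are linearly independent polynomials.

For Daubechies functions with $r\ge2$, the components are continuous, sum to 1, and are linearly independent on every subinterval [17], [18]. We deduce the claim by an argument of Furstenberg [19]; see also [20]. The dilation equation gives $\Psi((x+i)/2)=T_i\Psi(x)$ for $i=0,1$, and the matrices $T_i$ must be invertible.

Suppose some proper subspace has positive measure. Such subspaces of least dimension meet each other in null sets, so finitely many of them have maximal measure. The law of $\Psi$ is the average of its images under $T_0$ and $T_1$, so each $T_i$ permutes these subspaces. The set of $x$ for which $\Psi(x)$ lies in their union is thus closed, of positive measure, and invariant under doubling modulo 1. By ergodicity it is all of $[0,1]$. Baire's theorem then places $\Psi$ in one proper subspace on an interval, a contradiction.

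By Fubini's theorem, the claim extends to tensor products. Expand $g$ in the shifts of the tensor product of $\psi$, and consider the $\ell^d$ unit cubes supporting the term with the largest coefficient. Fix $v_0<v_1<\ell^d$. Compactness of the unit sphere in $\mathbf R^{\ell^d}$ shows that $|g|\ge\|g\|_\infty/C$ on a subset of these cubes of volume $v_1$.

If $v\le v_0$, it follows from (D1) that $\lambda\ge1/C$, and (7) holds with exponent $Cm$. If $v>v_0$, it holds with exponent $mT/v_0$. Thus $\kappa\le mT/v_0+Cm$. Take $v_0$ close to $\ell^d$ and apply Theorem 1. ∎

*Proof of Corollary 2:* Here $\varphi$ is entire, and

$$\sum_k|\varphi(x+iy-k)|\le Ce^{C|y|^\beta},$$

with $\beta=1$ in the band-limited case and $\beta=2$ in the Gaussian case. Since $\|c\|_\infty\le C\|g_c\|_\infty$, we have $|g(x+iy)|\le Ce^{C|y|^\beta}\|g\|_\infty$.

We use Cartan's estimate [21, Ch. I, Theorem 11]. If $u$ is entire, $u(0)=1$, and $0<\delta<1$, then

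$$\log|u(z)|\ge-\Big(2+\log\frac{3e}{2\delta}\Big)\log\max_{|z'|\le2e}|u(z')|$$

for $|z|\le1$, outside disks whose radii sum to at most $4\delta$.

Let $B$ be a cube of side $L\in[1,n]$ centered at a maximum of $|g|$, and let $A'\subset B$ have relative measure $\tau$. By polar coordinates, as in [22], $A'$ occupies a fraction at least $\tau/d$ of some segment from the center to the boundary. Cartan's estimate along this segment, with $\delta=\tau/(16d)$, gives

$$\sup_{A'}|g|\ge(\tau/C)^{CL^\beta}\|g\|_\infty.$$

Take $L=\min\{n,\max(1,(2v)^{1/d})\}$, and let $A'$ be the half of $A\cap B$ on which $|g|$ is smallest. With (D1), we obtain

$$\lambda\ge e^{-Cv^{\beta/d}}\ \ \text{if }v\le m/2,\qquad\lambda\ge\mu(A)^{Cn^\beta}\ \ \text{if }v>m/2.\tag{D2}$$

If $\beta\le d$, this gives $\kappa(0)\le Cm$, and Theorem 1 proves the first two assertions.

Finally, let $\beta=2$ and $d=1$. Then (D2) gives $\kappa\le Cm^2$. If $T\le m^2$, the exponent $Cm\sqrt T$ also suffices. For $v\le m/2$ this follows from $\min(Cv^2,T)\le v\sqrt{CT}$. For $v>m/2$ it follows from $2^{-Cm\sqrt T}\le e^{-T}$.

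For the reverse bound, let $g$ be the normalized periodized Gaussian centered at 0. Put $L=\min(\sqrt T,m/2)$ and $A=\{|x|>L/2\}$. Then (7) implies

$$e^{-2L\kappa/m}\le Ce^{-L^2/C}.$$

Hence $\kappa\ge mL/C$ when $L$ exceeds a constant. For smaller $L$, use $N^*\ge m/2$. ∎

## References

[1] J. Zhang, G. G. Walter, Y. Miao, and W. N. W. Lee, "Wavelet neural networks for function learning," *IEEE Trans. Signal Processing*, vol. 43, pp. 1485–1497, 1995.

[2] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk, *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

[3] A. Cohen, M. A. Davenport, and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, vol. 13, pp. 819–834, 2013; corrected version, arXiv:1111.4422.

[4] D. Krieg, "Optimal Monte Carlo methods for $L^2$-approximation," *Constr. Approx.*, vol. 49, pp. 385–403, 2019.

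[5] M. Dolbeault and A. Cohen, "Optimal pointwise sampling for $L^2$ approximation," *J. Complexity*, vol. 68, 2022.

[6] M. Dolbeault and M. A. Chkifa, "Randomized least-squares with minimal oversampling and interpolation in general spaces," arXiv:2306.07435.

[7] D. Krieg and M. Ullrich, "Approximation of functions: Optimal sampling and complexity," arXiv:2602.02066, 2026.

[8] J. Mourtada, "Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices," *Ann. Statist.*, vol. 50, pp. 2157–2178, 2022.

[9] A. Nordio, C.-F. Chiasserini, and E. Viterbo, "Performance of linear field reconstruction techniques with noise and uncertain sensor locations," *IEEE Trans. Signal Processing*, vol. 56, no. 8, 2008.

[10] H. Xu and Y. Shen, "Non-asymptotic analysis of expected reconstruction risk for trigonometric polynomial models," arXiv:2609.29286, 2026.

[11] I. Daubechies, *Ten Lectures on Wavelets*. SIAM, 1992.

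[12] J. Dziubański and E. Hernández, "Band-limited wavelets with subexponential decay," *Canad. Math. Bull.*, vol. 41, pp. 398–403, 1998.

[13] J. Fröhlich and T. Spencer, "Absence of diffusion in the Anderson tight binding model for large disorder or low energy," *Comm. Math. Phys.*, vol. 88, pp. 151–184, 1983.

[14] G. Grimmett, *Percolation*, 2nd ed. Springer, 1999.

[15] M. C. Campi and S. Garatti, "The exact feasibility of randomized solutions of uncertain convex programs," *SIAM J. Optim.*, vol. 19, pp. 1211–1230, 2008.

[16] S. Jaffard, "Propriétés des matrices 'bien localisées' près de leur diagonale et quelques applications," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 7, pp. 461–476, 1990.

[17] P. G. Lemarié, "Fonctions à support compact dans les analyses multi-résolutions," *Rev. Mat. Iberoamericana*, vol. 7, pp. 157–182, 1991.

[18] P. G. Lemarié and G. Malgouyres, "Support des fonctions de base dans une analyse multi-résolution," *C. R. Acad. Sci. Paris*, vol. 313, pp. 377–380, 1991.

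[19] H. Furstenberg, "Noncommuting random products," *Trans. Amer. Math. Soc.*, vol. 108, pp. 377–428, 1963.

[20] Q. Sun, "Local reconstruction for sampling in shift-invariant spaces," *Adv. Comput. Math.*, vol. 32, pp. 335–352, 2010.

[21] B. Ya. Levin, *Distribution of Zeros of Entire Functions*, rev. ed. Amer. Math. Soc., 1980.

[22] Yu. A. Brudnyi and M. I. Ganzburg, "On an extremal problem for polynomials in $n$ variables," *Math. USSR Izv.*, vol. 7, pp. 345–356, 1973.
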